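\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ddSP}{\textup{\textsc{dd-SP}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reptitle}{}
\newtheorem*{repinner}{\reptitle}
\newenvironment{reptheorem}[1]
  {\renewcommand{\reptitle}{Theorem \ref{#1}}\begin{repinner}}{\end{repinner}}
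\newcommand{\problem}[4]{\begin{center}\fbox{\parbox{0.92\textwidth}{%
  \textsc{#1}\\[2pt]\emph{Input:} #2\\ \emph{#3:} #4}}\end{center}}

\title{The Approximation Threshold of\\ Deepest-Descent Circuit Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deepest-descent step (dd-step) of a linear program (LP) is a feasible move along a circuit with the largest gain in the objective. Borgwardt, Brand, Feldmann and Kouteck\'y (Oper.\ Res.\ Lett., 2021) showed that dd-steps in $n$ variables can be approximated within $n$, and that a factor $O(n^{1-\epsilon})$ is NP-hard for totally unimodular 0/1-LPs with a unique optimum.

We raise the hardness for the same class to the asymptotically optimal factor $(1-o(1))n$. For general LPs, even $n-n^{\epsilon}$ is NP-hard, and under the Exponential Time Hypothesis a factor $n-f(n)$ is achievable in polynomial time if and only if $f$ is bounded. Totally unimodular LPs are slightly easier: they admit the factor $n-\lfloor n^{1/4}\rfloor$.
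\end{abstract}

\section{Introduction}
Consider a linear program $\min\{\ve c^T\ve x \mid \ve x\in P\}$ over a pointed polyhedron $P=\{\ve x\in\R^n \mid A\ve x=\ve b,\ B\ve x\le \ve d\}$. All data are rational. We write $m$ for the number of rows of $B$, $L$ for the encoding length of the input, and $n'=n-\rank(A)$. Circuit augmentation methods solve such a program by repeatedly moving a feasible point along one of the following directions, which include the directions of all edges of $P$.

\begin{definition}
A nonzero $\ve g\in\ker(A)$ is a \emph{circuit direction} if the support of $B\ve g$ is inclusion-minimal among the supports of $B\ve z$ for $\ve z\in\ker(A)\setminus\{\ve 0\}$. It is a \emph{circuit} if, in addition, its entries are coprime integers.
\end{definition}

The greedy rule for choosing the next move takes the largest gain available.

\begin{definition}
A \emph{circuit step} from $\ve x^0\in P$ is a circuit direction $\ve y$ with $\ve x^0+\ve y\in P$. Its \emph{improvement} is $\ve w^T\ve y$, where $\ve w=-\ve c$. A circuit step of largest improvement is a \emph{deepest-descent step} (dd-step), and its improvement is the \emph{dd-improvement}.
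\end{definition}

Throughout, the LP has a finite optimum and $\ve x^0$ is not optimal, so the dd-improvement is finite and positive. A \emph{$\rho$-approximation} is a circuit step whose improvement is at least a $1/\rho$ fraction of the dd-improvement. Such a step can always be extended to maximal length. Polynomially many dd-steps suffice to solve an LP~\cite{dhl}, and working with $\rho$-approximations multiplies this bound by $\rho$~\cite{dks}. This motivates the following problem from~\cite{bbfk}.

\problem{Deepest-Descent Step Problem (dd-SP)}
{An LP as above and a point $\ve x^0\in P$.}{Find}{A dd-step from $\ve x^0$.}

Borgwardt, Brand, Feldmann and Kouteck\'y~\cite{bbfk} gave an $n$-approximation for \ddSP. Their main theorem rules out a factor $O(n^{1-\epsilon})$ unless $\PP=\NP$, even for LPs with a unique optimum over $0/1$-polytopes with a totally unimodular (TU) matrix. These bounds leave room for factors such as $n/\log n$ or $n/2$. How far below $n$ can an efficient algorithm get?

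\subsection{Our Contribution}
We start with the simple observation that any constant can be subtracted from the factor~$n$.

\begin{theorem}\label{thm:alg}
For every integer $k\ge0$, \ddSP{} can be approximated within $\max\{1,n-k\}$ in time $m^k\poly(L)$.
\end{theorem}

In contrast, the leading coefficient cannot be lowered at all. Our main result shows this under all the restrictions of~\cite[Theorem~2]{bbfk} and under the same complexity assumption. Logarithms are to base $2$.

\begin{theorem}\label{thm:main}
For every fixed $\gamma\in(0,1)$, it is $\NP$-hard to approximate \ddSP{} within $\bigl(1-2^{-(\log n)^{\gamma}}\bigr)n$. This holds for LPs with a unique optimum over $0/1$-polytopes defined by a TU matrix.
\end{theorem}

In particular, the factor $(1-\epsilon)n$ is hard for every $\epsilon>0$. The hard instances are full-dimensional, have one inequality per facet, start at a vertex, and have integer costs of absolute value at most $n$.

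For general LPs, we go further and determine the second-order term. Recall that the Exponential Time Hypothesis (ETH) asserts that, for some $\eta>0$, 3-SAT on $v$ variables has no algorithm with running time $O(2^{\eta v})$.

\begin{theorem}\label{thm:general}
The following hold even for LPs with a unique optimum over irredundantly described polytopes.
\begin{enumerate}
\item[(i)] For every fixed $\epsilon\in(0,1)$, it is $\NP$-hard to approximate \ddSP{} within $n-n^{\epsilon}$.
\item[(ii)] Under ETH, there are constants $\delta>0$ and $k_0$ such that, for all fixed integers $n>k\ge k_0$, \ddSP{} in $n$ variables cannot be approximated within $n-k$ in time $O(L^{\delta k})$.
\end{enumerate}
\end{theorem}

Thus the exponent in Theorem~\ref{thm:alg} is optimal up to a constant factor, however large $n$ is compared to $k$. This identifies exactly which factors, as functions of $n$, can be achieved.

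\begin{corollary}\label{cor:threshold}
Assume ETH, and let $0\le f(n)\le n-1$. Then \ddSP{} has a polynomial-time $(n-f(n))$-approximation if and only if $f$ is bounded.
\end{corollary}

The matrices in Theorem~\ref{thm:general} are not TU. Our last result shows that, unless $\PP=\NP$, they cannot be made so.

\begin{theorem}\label{thm:tualg}
If $\binom AB$ is TU and $n\ge2$, then \ddSP{} can be approximated within $n-\lfloor n^{1/4}\rfloor$ in polynomial time.
\end{theorem}

\subsection{Connections to Previous Work}
The closest work is~\cite{bbfk}, and we know of no later improvement of its bounds. Its lower bound comes from the longest directed cycle problem~\cite{bhk}. Combined with the ETH-based bound in~\cite{bhk}, the same reduction excludes factors up to roughly $n/\log n$. It cannot reach $\Omega(n)$, because unweighted longest directed cycles can be approximated within $o(n)$~\cite{gn}. Our reductions therefore start from other problems. Our algorithms, on the other hand, call the algorithm of~\cite{bbfk} as a subroutine.

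\begin{proposition}[{\cite[Lemma~2]{bbfk}}]\label{prop:base}
\ddSP{} can be approximated within $n-\rank(A)$ in polynomial time.
\end{proposition}

We also use a standard description of circuits. Say that a row $B_e$ \emph{annihilates} $\ve g$ if $B_e\ve g=0$, and call a set of rows \emph{independent} if they are linearly independent as functionals on $\ker(A)$.

\begin{proposition}\label{prop:rank}
For a nonzero $\ve g\in\ker(A)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\ve g$ is a circuit direction;
\item[(b)] every $\ve z\in\ker(A)$ that is annihilated by all rows of $B$ annihilating $\ve g$ is a multiple of $\ve g$;
\item[(c)] $\ve g$ is annihilated by $n'-1$ independent rows of $B$.
\end{enumerate}
\end{proposition}

Indeed, if $\ve z$ violates (b), then $B\ve z\ne\ve0$ by pointedness, and subtracting a suitable multiple of $\ve z$ from $\ve g$ shrinks the support of $B\ve g$. The other implications are immediate.

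Both of our reductions rest on one idea. Almost every variable can be raised on its own for a gain of $1$, which makes the LP trivial to solve. A single circuit can raise many of these variables only if each is tied to a small set of control variables, and tying many at once requires a solution to a hard problem.

The tools that implement this idea have precedents. Theorem~\ref{thm:main} uses Stanley's order polytopes~\cite{stanley}. The way constraints are encoded there, and the random decoding of label sets, follow reductions to minimum label cover and monotone satisfiability such as that of Dinur and Safra~\cite{ds}. Theorem~\ref{thm:general} does not need the PCP theorem. It represents discrete choices by polygons inscribed in a strictly convex curve, as Knauer, K\"onig and Werner~\cite{kkw} do for norm maximization. Its gap comes from checking linearized quadratic equations with a code. That technique goes back to~\cite{almss} and drives recent PCP-free reductions~\cite{bglr}. Our second test is the polynomial identity check of Aaronson and Wigderson~\cite{aw}; see~\cite{klm} for the use of such protocols in parameterized inapproximability. The passage from ETH to $\kappa$-SUM is in the spirit of~\cite{pw}.

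\subsection{Related Work}
De Loera, Kafer and Sanit\`a~\cite{dks} proved that exact dd-steps are $\NP$-hard to compute, and that a steepest edge at a vertex of a $0/1$-polytope is an $n$-approximation. Minimum-ratio circuits give a comparable guarantee for LPs in standard form~\cite{dknv}. A separate line of research concerns entire circuit walks. Short walks exist~\cite{natura}, but shortest ones are hard to find~\cite{bgkls}, and shortest monotone ones are hard to approximate even on polygons~\cite{bns}.

\subsection{Outline}
Section~\ref{sec:alg} contains the two algorithms. We prove the main result in Section~\ref{sec:tu} and the bounds for general LPs in Section~\ref{sec:general}. Section~\ref{sec:open} lists what remains open.

\section{$(n-k)$-Approximability of \ddSP}\label{sec:alg}
Each independent row that is known to annihilate a dd-step lowers the factor in Proposition~\ref{prop:base} by one.

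\begin{lemma}\label{lem:guess}
There is a polynomial-time algorithm that, given a set $I$ of $k<n'$ independent rows of $B$, returns a circuit step from $\ve x^0$ or nothing. If the rows in $I$ annihilate a dd-step, it returns an $(n'-k)$-approximation.
\end{lemma}

\begin{proof}
Add the equations $B_I\ve x=B_I\ve x^0$ to the description of $P$. This raises the rank of the equations by $k$. By Proposition~\ref{prop:rank}(b), the circuits of the new system are exactly the old circuits annihilated by $B_I$. Return nothing if $\ve x^0$ is optimal for the new LP, and apply Proposition~\ref{prop:base} otherwise. If $B_I$ annihilates a dd-step, both systems have the same dd-improvement.
\end{proof}

\begin{reptheorem}{thm:alg}
For every integer $k\ge0$, \ddSP{} can be approximated within $\max\{1,n-k\}$ in time $m^k\poly(L)$.
\end{reptheorem}

\begin{proof}
Run Lemma~\ref{lem:guess} on every independent set of $\min\{k,n'-1\}$ rows and keep the best step. By Proposition~\ref{prop:rank}(c), one of these sets annihilates a dd-step.
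\end{proof}

When $\binom AB$ is TU, one guess can reveal many annihilating rows at once. We need two classical facts about this case; see~\cite[Chapters~19 and~21]{schrijver}.
\begin{enumerate}
\item[(T1)] Every circuit $\ve g$ satisfies $B\ve g\in\{0,\pm1\}^m$.
\item[(T2)] If $W=\{\ve z\in\ker(A)\mid B_I\ve z=\ve0\}$ has dimension $\rho$, then the rows of $B$ and $-B$ restrict to at most $\rho^2+\rho+1$ distinct functionals on $W$.
\end{enumerate}
Fact (T1) follows from Cramer's rule. For (T2), eliminate $n-\rho$ variables by pivoting on the equations of $W$. Pivoting preserves total unimodularity, and by Heller's theorem~\cite{heller} a TU matrix with $\rho$ columns has at most $\rho^2+\rho+1$ distinct rows.

\begin{reptheorem}{thm:tualg}
If $\binom AB$ is TU and $n\ge2$, then \ddSP{} can be approximated within $n-\lfloor n^{1/4}\rfloor$ in polynomial time.
\end{reptheorem}

\begin{proof}
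The case $n'=1$ is trivial, so let $n'\ge2$ and $k=\lfloor (n')^{1/4}\rfloor$. As $n'-k\le n-\lfloor n^{1/4}\rfloor$, it suffices to achieve the factor $n'-k$. Let $\alpha\ve g^*$ be a dd-step, where $\ve g^*$ is a circuit and $\alpha>0$. By (T1), $\alpha$ is an entry of $\ve d-B\ve x^0$. We try all positive entries, so we may assume that $\alpha$ is known. The algorithm returns the best step found in the following two phases.

\emph{First phase.} Let $u_e=1$ if $d_e-B_e\ve x^0\ge\alpha$ and $u_e=0$ otherwise, and put
\[
P_\alpha=\{\ve z\in\ker(A)\mid -\ve 1\le B\ve z\le\ve u\}.
\]
This is an integral polytope that contains $\ve g^*$, and $\ve x^0+\alpha P_\alpha\subseteq P$. Compute a vertex $\ve z^*$ of $P_\alpha$ maximizing $\ve w$. Find a circuit $\ve g$ such that each nonzero entry of $B\ve g$ has the sign of the corresponding entry of $B\ve z^*$ (this takes polynomial time~\cite{bv}), subtract it, and repeat. By (T1), this gives $\ve z^*=\ve g_1+\dots+\ve g_p$, where the supports $C_t$ of the vectors $B\ve g_t$ are pairwise disjoint. The sum of any subset of the $\ve g_t$ lies in $P_\alpha$. Hence $\ve w^T\ve g_t\ge0$, and each $\alpha\ve g_t$ is a circuit step. Record these steps.

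\emph{Second phase.} For $e\in C_t$, define the functional $\beta_e(\ve z)=(B_e\ve g_t)(B_e\ve z)$ on $\ker(A)$. It equals $1$ at $\ve g_t$ and $0$ at every other $\ve g_{t'}$. Say that $C_t$ \emph{represents} a functional $\psi$ if $\psi=\beta_f-\beta_e$ for some $e,f\in C_t$. At most $m^2$ functionals are represented. For each $\psi$ that is represented by at least $k^2$ of the sets, choose $k^2$ such sets and one pair $(e,f)$ in each, and split the chosen sets into $k$ groups of size $k$. For each group, run Lemma~\ref{lem:guess} on its $k$ rows $e$. These rows are independent, as evaluation at the $\ve g_t$ shows.

\emph{Analysis.} Let $T$ be the set of indices $t$ for which some $f_t\in C_t$ has $\beta_{f_t}(\ve g^*)=1$. For $t\notin T$ and $e\in C_t$, the entry $B_e(\ve g^*+\ve g_t)$ is $0$ or $B_e\ve g_t$. So $\ve g^*+\sum_{t\notin T}\ve g_t\in P_\alpha$, and the optimality of $\ve z^*$ gives
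\[
\ve w^T\ve g^*\le\sum_{t\in T}\ve w^T\ve g_t .
\]
If $|T|\le n'-k$, the first phase succeeds. Assume from now on that $|T|\ge n'-k+1$. In particular $|T|\ge2$, so $\ve g^*$ is not parallel to any $\ve g_t$.

Fix a set $Z$ of $n'-1$ independent rows annihilating $\ve g^*$. They do not all annihilate $\ve g_t$, so we can pick $e_t\in C_t\cap Z$ for every $t$. Call $t$ \emph{good} if $t\in T$ and $C_t\cap Z=\{e_t\}$. The number of indices that are not good is at most
\[
(p-|T|)+(n'-1-p)<k .
\]
We claim that $\beta_e(\ve g^*)\in\{0,1\}$ whenever $t$ is good and $e\in C_t$. Otherwise $\beta_e(\ve g^*)=-1$, and $\ve g^*+\ve g_t$ is annihilated by $e$ and by the rows in $Z\setminus\{e_t\}$. These $n'-1$ rows are independent, because $e$ is the only one that does not annihilate $\ve g_t$. So $\ve g^*+\ve g_t$ is a circuit direction. But $\beta_{e_t}$ and $\beta_{f_t}$ take the values $1$ and $2$ on it, which contradicts (T1).

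Next, let $W$ be the subspace of $\ker(A)$ annihilated by $e_1,\dots,e_p$. It is a complement of the span of the $\ve g_t$, and its dimension is $n'-p\le k-1$. For $t\in T$, the functional $\psi_t=\beta_{f_t}-\beta_{e_t}$ vanishes on that span and agrees with $\pm B_{f_t}$ on $W$. By (T2), at most $k^2-k+1$ of the $\psi_t$ are distinct. Since
\[
|T|\ge k^4-k+1\ge k^2(k^2-k+1),
\]
some $\psi$ among them is represented by at least $k^2$ sets, and it satisfies $\psi(\ve g^*)=1$. One of the $k$ groups that the algorithm forms for $\psi$ contains only good indices. Every pair $(e,f)$ in this group has $\beta_f(\ve g^*)-\beta_e(\ve g^*)=1$, so the claim forces $\beta_e(\ve g^*)=0$. For this group, Lemma~\ref{lem:guess} returns an $(n'-k)$-approximation.
\end{proof}

\section{$(1-o(1))n$-Inapproximability for TU $0/1$-Polytopes}\label{sec:tu}
The \emph{order polytope} of a finite poset $X$ is the subset of $\R^X$ defined by
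\[
x_u\ge0\ \ (u\text{ minimal}),\qquad x_u\le1\ \ (u\text{ maximal}),\qquad x_u\le x_v\ \ (v\text{ covers }u).
\]
It is full-dimensional, these inequalities are its facets, and its vertices are the indicator vectors $\chi_U$ of the up-sets $U\subseteq X$~\cite{stanley}. The matrix is TU, since each row has at most one entry $1$, at most one entry $-1$, and no other nonzero entries. A subset of $X$ is \emph{connected} if it is nonempty and induces a connected subgraph of the Hasse diagram. The next lemma parallels the known description of the edges of this polytope~\cite{hlss}.

\begin{lemma}\label{lem:order}
The circuit steps from $\ve0$ in an order polytope are the vectors $\alpha\chi_U$, where $0<\alpha\le1$ and $U$ is a connected up-set.
\end{lemma}

\begin{proof}
Let $\ve y$ be a circuit step, let $\alpha\in(0,1]$ be its largest entry, and let $U$ be a connected component of $\{u\mid y_u=\alpha\}$. If $y_u=0$, then $u\notin U$. If $v$ covers $u$ and $y_u=y_v$, then $U$ contains both or neither. So every row annihilating $\ve y$ annihilates $\chi_U$, and $\ve y=\alpha\chi_U$ by Proposition~\ref{prop:rank}. Feasibility makes $U$ an up-set.

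Conversely, let $U$ be a connected up-set, and let $\ve z$ be annihilated by all rows annihilating $\chi_U$. Then $\ve z$ is constant on $U$. From any element outside $U$, a chain of covers leads down to a minimal element without meeting $U$, so $\ve z$ vanishes outside $U$. Hence $\chi_U$ is a circuit.
\end{proof}

We reduce from constraint satisfaction. A \emph{$q$-CSP} $\Phi$ has a set $V$ of variables, an alphabet $\Sigma$, and a list $E$ of constraints. Each constraint $e$ consists of a set $V_e$ of $q$ variables and an explicit list $S_e\subseteq\Sigma^{V_e}$ of accepted assignments. We write $\val(\Phi)$ for the largest fraction of constraints that one assignment satisfies, and $\deg(v)$ for the number of constraints containing $v$. We use the PCP theorem of Dinur, Fischer, Kindler, Raz and Safra~\cite{dfkrs}, in the form given in~\cite[Theorem~1.5]{dhk}.

\begin{proposition}\label{prop:pcp}
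For every rational $\beta\in(0,1)$, there are a constant $q$ and a polynomial-time map from 3-SAT formulas of size $\lambda$ to $q$-CSPs $\Phi$ such that $\val(\Phi)=1$ for satisfiable formulas and $\val(\Phi)\le2^{-(\log\lambda)^\beta}$ for unsatisfiable ones.
\end{proposition}

The alphabet there has size $2^{O((\log\lambda)^\beta)}$, so the lists $S_e$ can indeed be written out. We may assume that each variable occurs in a constraint. We may also assume that each $S_e$ is nonempty, as the formula is otherwise known to be unsatisfiable.

\begin{lemma}\label{lem:poset}
Given a $q$-CSP $\Phi$ and an integer $h\ge1$, one can construct, in time polynomial in $h$ and the size of $\Phi$, an order polytope in $\R^n$ and $\ve w\in\Z^n$ with $\|\ve w\|_\infty\le n$ such that $\ve w$ has a unique maximizer and:
\begin{enumerate}
\item[(a)] if $\val(\Phi)=1$, the dd-improvement from $\ve0$ exceeds $(1-4/h)n$;
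\item[(b)] if $\val(\Phi)\le h^{-(q+1)}$, the dd-improvement from $\ve0$ is $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $N=1+|V||\Sigma|+\sum_e|S_e|$ and $R=qhN$. The poset has four kinds of elements.
\begin{center}
\begin{tabular}{lll}
element & weight $w$ & covered by\\\hline
the \emph{root} & $-R|E|/h$ & nothing\\
\emph{labels} $(v,a)$ for $v\in V$, $a\in\Sigma$ & $-N\deg(v)$ & the root\\
\emph{terminals} $(e,j)$ for $e\in E$, $1\le j\le R$ & $1$ & nothing\\
\emph{views} $(e,\sigma)$ for $e\in E$, $\sigma\in S_e$ & $-1$ & all $(e,j)$, and $(v,\sigma(v))$ for $v\in V_e$
\end{tabular}
\end{center}
Thus $n=R|E|+N$, and all weights are integers of absolute value at most $n$. The terminals form an up-set and all other weights are negative. So the indicator vector of the terminals is the unique maximizer of $\ve w$. By Lemma~\ref{lem:order}, the dd-improvement is the largest weight of a connected up-set.

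(a) Let $\sigma$ satisfy all constraints. Take the root, the labels $(v,\sigma(v))$, the views $(e,\sigma|_{V_e})$, and all terminals. This is a connected up-set. Its labels have total weight $-Nq|E|=-R|E|/h$, so its weight is
\[
R|E|-|E|-\frac{2R|E|}h\;=\;n-N-|E|-\frac{2R|E|}h\;\ge\;n-\frac{4R|E|}h\;>\;\Bigl(1-\frac4h\Bigr)n .
\]

(b) A single terminal is a connected up-set of weight $1$. Let $U$ be any other connected up-set. No two terminals are adjacent, so $U$ contains a non-terminal and therefore the root. Let $\iota_e=1$ if $U$ contains a view of the constraint $e$, and $\iota_e=0$ otherwise. By connectivity, $U$ contains a terminal $(e,j)$ only if $\iota_e=1$. Define
\[
\Lambda_v=\{a\mid(v,a)\in U\},\qquad \mu_e=\frac1q\sum_{v\in V_e}|\Lambda_v| .
\]
The labels in $U$ have total weight $-N\sum_v\deg(v)|\Lambda_v|=-(R/h)\sum_e\mu_e$. Hence
\begin{equation}\label{eq:weight}
\ve w^T\chi_U\le R\sum_{e\in E}\Bigl(\iota_e-\frac{\mu_e}h\Bigr)-\frac{R|E|}h .
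\end{equation}
Independently give each variable $v$ a uniformly random value from $\Lambda_v$, or an arbitrary value if $\Lambda_v$ is empty. Let $\pi_e$ be the probability that $e$ is satisfied. We claim that
\[
\iota_e-\mu_e/h\le h^q\pi_e .
\]
This is clear if $\iota_e=0$ or $\mu_e\ge h$. Otherwise $U$ contains a view $(e,\sigma)$, and $\sigma(v)\in\Lambda_v$ for all $v\in V_e$ because $U$ is an up-set. By the inequality of arithmetic and geometric means, $\pi_e\ge\prod_{v\in V_e}|\Lambda_v|^{-1}\ge\mu_e^{-q}>h^{-q}$, and the claim follows. As $\sum_e\pi_e\le\val(\Phi)|E|$, inequality~\eqref{eq:weight} yields
\[
\ve w^T\chi_U\le R|E|\bigl(h^q\val(\Phi)-1/h\bigr)\le0 .\qedhere
\]
\end{proof}

It remains to choose $h$.

\begin{reptheorem}{thm:main}
For every fixed $\gamma\in(0,1)$, it is $\NP$-hard to approximate \ddSP{} within $\bigl(1-2^{-(\log n)^{\gamma}}\bigr)n$. This holds for LPs with a unique optimum over $0/1$-polytopes defined by a TU matrix.
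\end{reptheorem}

\begin{proof}
Fix a rational $\beta\in(\gamma,1)$. Given a formula of size $\lambda$, apply Proposition~\ref{prop:pcp} and then Lemma~\ref{lem:poset} with $h=2^{\lfloor(\log\lambda)^\beta/(q+1)\rfloor}$. As $h\le\lambda$, this takes polynomial time, and $\log n=O(\log\lambda)$. Since $\gamma<\beta$, we have $4/h\le2^{-(\log n)^\gamma}$ for all sufficiently large $\lambda$. So the dd-improvement exceeds $(1-2^{-(\log n)^\gamma})n$ if the formula is satisfiable, and it equals $1$ otherwise. An approximation within the stated factor has improvement greater than $1$ exactly when the formula is satisfiable.
\end{proof}

\begin{remark}
The hard LPs in~\cite{bbfk} have the form $A\ve x=\ve0$, $\ve0\le\ve x\le\ve1$ with $A$ TU. For this form, our construction still gives a lower bound linear in the number of variables. Take $h=8$. By the PCP theorem and parallel repetition~\cite{almss,raz}, it is $\NP$-hard to distinguish $\val(\Phi)=1$ from $\val(\Phi)\le8^{-3}$ for $2$-CSPs over some fixed alphabet. The poset then has $O(n)$ cover relations. Introduce a variable $x_{uv}=x_v-x_u$ for each of them, and bound all variables by $0$ and $1$. Up to sign, this only adds rows of the form $x_u$, which do not affect the proof of Lemma~\ref{lem:order}. We obtain a gap of $n/2$ with $O(n)$ variables.
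\end{remark}

\section{$(n-n^\epsilon)$-Inapproximability of \ddSP}\label{sec:general}
For Theorem~\ref{thm:general}, the loss in the factor must not grow with the number of terminals. We achieve this by an algebraic reduction from the following problem, where $[\nu]=\{1,\dots,\nu\}$.

\problem{$\kappa$-SUM}
{Nonnegative integers $t_{j,u}$ for $j\in[\kappa]$ and $u\in[\nu]$, and a target $\tau\in\Z$.}
{Decide}{Is there $\ve y\in[\nu]^\kappa$ with $\sum_j t_{j,y_j}=\tau$?}

For $\nu=2$ and $t_{j,1}=0$, with $\kappa$ part of the input, this is the $\NP$-hard \textsc{Subset Sum} problem. We will write $\kappa$-SUM as a linear system together with the equations $\hat y_j=y_j^2$. These equations are then replaced by $r$ checks, any $K$ of which imply them all.

\begin{definition}\label{def:test}
Let $r>K\ge D\ge\kappa$. A \emph{squaring test} consists of vectors $\ve a_i\in\Z^\kappa$ and $\hat{\ve a}_i\in\Z^D$ for $i\in[r]$, such that any $K$ of the $\hat{\ve a}_i$ span $\R^D$ and some map $\phi\colon\R^\kappa\to\R^D$ satisfies
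\[
\phi(\ve y)_j=y_j^2\quad(j\in[\kappa]),\qquad \hat{\ve a}_i^T\phi(\ve y)=(\ve a_i^T\ve y)^2\quad(i\in[r])
\]
for all $\ve y$. Its \emph{height} is $H=\max_i\|\ve a_i\|_\infty$.
\end{definition}

\begin{lemma}\label{lem:test}
For all $\kappa\ge2$ and all $r>K$, squaring tests with the following parameters can be constructed in time $\poly(r)$:
\begin{enumerate}
\item[(a)] $K=4\kappa^3$, $D=\binom{\kappa+1}2$ and $H\le2r$;
\item[(b)] $K=D=2\kappa-1$ and $H\le r^\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\omega_j=(j-1)+2\kappa(j-1)^2$ for $j\in[\kappa]$. Dividing $\omega_j+\omega_l$ by $2\kappa$ with remainder recovers both $(j-1)+(l-1)$ and $(j-1)^2+(l-1)^2$. So the sums $\omega_j+\omega_l$ for $j\le l$ are distinct. They are all smaller than $K$. Choose a prime $p$ with $r<p\le2r$, and let $a_{ij}\in\{0,\dots,p-1\}$ be the residue of $i^{\omega_j}$ modulo $p$. Let $\phi(\ve y)$ list the numbers $y_j^2$, followed by the numbers $2y_jy_l$ for $j<l$. Let $\hat{\ve a}_i$ list the corresponding integers $a_{ij}^2$ and $a_{ij}a_{il}$. The identities of Definition~\ref{def:test} hold. Modulo $p$, a matrix whose rows are $K$ of the $\hat{\ve a}_i$ consists of $D$ different columns of an invertible $K\times K$ Vandermonde matrix. It has rank $D$ modulo $p$, and therefore over $\R$.

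(b) Let $F_{\ve y}$ be the polynomial of degree less than $\kappa$ with $F_{\ve y}(j)=y_j$ for $j\in[\kappa]$, and put $\phi(\ve y)=(F_{\ve y}(1)^2,\dots,F_{\ve y}(K)^2)$. Take the Lagrange coefficients
\[
a_{ij}=\prod_{l\in[\kappa]\setminus\{j\}}\frac{i-l}{j-l},\qquad
\hat a_{ij}=\prod_{l\in[K]\setminus\{j\}}\frac{i-l}{j-l}.
\]
They are integers, because a product of $s$ consecutive integers is divisible by $s!$, and $|a_{ij}|\le r^\kappa$. We have $\ve a_i^T\ve y=F_{\ve y}(i)$. Since $F_{\ve y}^2$ has degree less than $K$, also $\hat{\ve a}_i^T\phi(\ve y)=F_{\ve y}(i)^2$. A vector orthogonal to $K$ of the $\hat{\ve a}_i$ lists the values on $[K]$ of a polynomial of degree less than $K$ with $K$ roots, so it is zero.
\end{proof}

\begin{lemma}\label{lem:reduction}
Given a $\kappa$-SUM instance and a squaring test, one can construct an instance of \ddSP{} in $n=r+2\kappa+D+1$ variables whose dd-improvement is at least $r-K$ if the $\kappa$-SUM instance has a solution, and equals $1$ otherwise. The feasible region is an irredundantly described polytope, $\ve x^0$ is a vertex, and the LP has a unique optimum. The construction takes time polynomial in $H$ and in the encoding lengths of the instance and the test.
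\end{lemma}

\begin{proof}
For a finite interval $I$ of integers, let $\Pi(I)=\conv\{(u,u^2)\mid u\in I\}\subseteq\R^2$. It is described by $O(|I|)$ integer inequalities. We use two properties. First, by strict convexity, $(p,p^2)\in\Pi(I)$ only if $p\in I$. Second, for $u\in I$, the affine function $(p,\hat p)\mapsto\hat p-2up+u^2$ takes the value $(u'-u)^2$ at $(u',u'^2)$. So it is nonnegative on $\Pi(I)$ and vanishes there only at $(u,u^2)$.

\emph{The control polytope.} Let $t_{\max}=\max_{j,u}t_{j,u}$, $J=\{-\kappa\nu H,\dots,\kappa\nu H\}$ and $N=2\kappa+D$. Let $Q$ be the set of $\vxi=(\ve y,\hat{\ve y},\ve z)\in\R^\kappa\times\R^D\times\R^\kappa$ satisfying
\begin{align}
(y_j,\hat y_j)&\in\Pi([\nu]) &&(j\in[\kappa]),\label{eq:q1}\\
(\ve a_i^T\ve y,\ \hat{\ve a}_i^T\hat{\ve y})&\in\Pi(J) &&(i\in[r]),\label{eq:q2}\\
|z_j-t_{j,u}|&\le t_{\max}\,(\hat y_j-2uy_j+u^2) &&(j\in[\kappa],\ u\in[\nu]),\label{eq:q3}\\
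z_1+\dots+z_\kappa&=\tau.\label{eq:q4}
\end{align}
Write this system as $G\vxi\le\ve f$ with integer data. Note that $G\vxi\le\ve0$ implies $\vxi=\ve0$. Indeed, the polygons are bounded and the $\hat{\ve a}_i$ span $\R^D$, so the homogeneous versions of \eqref{eq:q1}, \eqref{eq:q2} and \eqref{eq:q3} force $\ve y$, $\hat{\ve y}$ and $\ve z$ to vanish in turn. In particular, $Q$ is a (possibly empty) polytope.

Let $\Delta=N!\,(\max_{i,j}|G_{ij}|)^N$ and $M=K\Delta$. By Cramer's rule, the coordinates of each vertex of $Q$ have a common denominator of at most $\Delta$. So an affine function with integer coefficients that is positive on $Q$ is at least $1/\Delta$ on $Q$. For $i\in[r]$ and $u\in J$, define the linear form
\[
\ell_{i,u}(s,\vxi)=\hat{\ve a}_i^T\hat{\ve y}-2u\,\ve a_i^T\ve y+u^2s .
\]
By~\eqref{eq:q2}, $\ell_{i,u}(1,\cdot)$ is nonnegative on $Q$.

\emph{The LP.} Let $P$ consist of all $(s,\vxi,\ve x)\in\R\times\R^N\times\R^r$ with
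\begin{equation}\label{eq:P}
0\le s\le1,\quad G\vxi\le s\ve f,\quad \ve0\le\ve x\le\ve1,\quad
x_i\ge s-M\ell_{i,u}(s,\vxi)\ \ (i\in[r],\ u\in J).
\end{equation}
We maximize $\sum_i x_i-Ks$, starting from the origin. In $P$, we have $\vxi=\ve0$ if $s=0$, and $\vxi/s\in Q$ if $s>0$. So $P$ is a polytope, and its face $s=0$ is the cube $\ve0\le\ve x\le\ve1$. Hence the origin is a vertex, the unique optimum is $(0,\ve0,\ve1)$, and raising a single $x_i$ to $1$ is a step along an edge with improvement $1$.

\emph{If there is a solution.} Let $\ve y$ be a solution, and put $u_i=\ve a_i^T\ve y\in J$. The point $(\ve y,\phi(\ve y),(t_{j,y_j})_j)$ lies in $Q$, and all the functions $\ell_{i,u_i}(1,\cdot)$ vanish at it. They are nonnegative on $Q$, so they all vanish at some vertex $\vxi^*$ of $Q$. Consider the face of $P$ on which equality holds in the inequalities $x_i\ge s-M\ell_{i,u_i}(s,\vxi)$ and in those rows of $G\vxi\le s\ve f$ that are tight at $(1,\vxi^*)$. On this face, $\vxi=s\vxi^*$ and hence $\ve x=s\ve1$. The face is therefore the edge from the origin to $(1,\vxi^*,\ve1)$. It gives a circuit step of improvement $r-K$.

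\emph{If there is no solution.} We first show:
\begin{equation}\label{eq:few}
\text{for each $\vxi\in Q$, fewer than $K$ indices $i$ satisfy }\min_{u\in J}M\ell_{i,u}(1,\vxi)<1 .
\end{equation}
Take any set $I\subseteq[r]$ of size $K$ and any $u_i\in J$ for $i\in I$. Suppose that $\sum_{i\in I}\ell_{i,u_i}(1,\cdot)$ vanishes at a point $(\ve y,\hat{\ve y},\ve z)\in Q$. By~\eqref{eq:q2}, every $i\in I$ then has $\ve a_i^T\ve y=u_i$ and $\hat{\ve a}_i^T\hat{\ve y}=u_i^2=\hat{\ve a}_i^T\phi(\ve y)$. These $\hat{\ve a}_i$ span $\R^D$, so $\hat{\ve y}=\phi(\ve y)$, and $\hat y_j=y_j^2$ for $j\in[\kappa]$. Now \eqref{eq:q1} gives $y_j\in[\nu]$, \eqref{eq:q3} with $u=y_j$ gives $z_j=t_{j,y_j}$, and \eqref{eq:q4} makes $\ve y$ a solution, a contradiction. So the sum is positive on $Q$, hence at least $1/\Delta=K/M$. This proves~\eqref{eq:few}.

Let $(s,\vxi,\ve x)\in P$ be a circuit step from the origin. Suppose that, for some $i$, it is annihilated by no row involving $x_i$. Then every row annihilating it also annihilates the unit vector of $x_i$. By Proposition~\ref{prop:rank}, the step is a multiple of that unit vector, and its improvement is at most $1$.

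Otherwise, every $i$ has $x_i=0$ or $x_i=s-M\ell_{i,u}(s,\vxi)$ for some $u$. Then $s>0$, since $s=0$ would make the step zero. So $\vxi/s\in Q$, and each nonzero $x_i$ has the form $s\bigl(1-M\ell_{i,u}(1,\vxi/s)\bigr)$. Thus all $x_i$ are at most $s$, and by~\eqref{eq:few} fewer than $K$ of them are positive. The improvement $\sum_ix_i-Ks$ is negative. Hence the dd-improvement is $1$.

\emph{Irredundancy.} Use linear programming to turn the implicit equalities of~\eqref{eq:P} into equations and to delete redundant constraints. A circuit of the new system is annihilated by $n-1$ linearly independent rows of~\eqref{eq:P}, so it is a circuit of~\eqref{eq:P}. The upper bound on the dd-improvement therefore persists. So do the lower bounds, because they come from edges of $P$.
\end{proof}

The two tests of Lemma~\ref{lem:test} now give the two parts of the theorem.

\begin{reptheorem}{thm:general}
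The following hold even for LPs with a unique optimum over irredundantly described polytopes.
\begin{enumerate}
\item[(i)] For every fixed $\epsilon\in(0,1)$, it is $\NP$-hard to approximate \ddSP{} within $n-n^{\epsilon}$.
\item[(ii)] Under ETH, there are constants $\delta>0$ and $k_0$ such that, for all fixed integers $n>k\ge k_0$, \ddSP{} in $n$ variables cannot be approximated within $n-k$ in time $O(L^{\delta k})$.
\end{enumerate}
\end{reptheorem}

\begin{proof}
On the instances of Lemma~\ref{lem:reduction}, an approximation within any factor smaller than $r-K$ has improvement greater than $1$ exactly when the $\kappa$-SUM instance has a solution.

(i) Take a \textsc{Subset Sum} instance with $\kappa>8$ numbers, viewed as $\kappa$-SUM with $\nu=2$. Use test (a) with $r=\kappa^{\lceil4/\epsilon\rceil}$. As $H\le2r$, the reduction runs in polynomial time. Moreover,
\[
n-(r-K)=2\kappa+D+1+K\le8\kappa^3<\kappa^4\le n^\epsilon ,
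\]
so $n-n^\epsilon<r-K$.

(ii) By ETH, the sparsification lemma~\cite{ipz} and the textbook reduction from 3-SAT, there is $\eta>0$ such that \textsc{Subset Sum} with $\mu$ numbers of $O(\mu)$ bits cannot be solved in time $O(2^{\eta\mu})$.

Fix $n>k\ge12$, and put $\kappa=\lfloor k/6\rfloor\ge k/12$ and $r=n-4\kappa$. With test (b), Lemma~\ref{lem:reduction} produces exactly $n$ variables, and
\[
r-K=n-6\kappa+1>n-k .
\]
Split the $\mu$ numbers into $\kappa$ groups of size $\lceil\mu/\kappa\rceil$, padding with zeros, and list all subset sums of each group. This is an equivalent $\kappa$-SUM instance with $\nu=2^{\lceil\mu/\kappa\rceil}$. The test does not depend on $\mu$. So the time for the reduction and the length $L$ of its output are $O((\nu\mu)^C)$, where $C$ is an absolute constant and only the hidden factor depends on $n$ and $k$. An $(n-k)$-approximation in time $O(L^{\delta k})$ would thus solve \textsc{Subset Sum} in time
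\[
2^{12C\mu\max\{1/k,\,\delta\}}\poly(\mu).
\]
For $\delta=\eta/(24C)$ and $k\ge k_0=\max\{12,1/\delta\}$, this is $O(2^{\eta\mu})$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $f$ is bounded, apply Theorem~\ref{thm:alg}. Suppose that $f$ is unbounded and that an $(n-f(n))$-approximation runs in time $O(L^C)$. Choose an integer $k\ge\max\{k_0,C/\delta\}$ and then $n$ with $f(n)\ge k$. We have $n>k$, and the restriction of the algorithm to $n$ variables contradicts Theorem~\ref{thm:general}(ii).
\end{proof}

\section{Open Problems}\label{sec:open}
For TU matrices, the best achievable factor is now known to be $(1-o(1))n$, but its second-order term is not. Theorem~\ref{thm:tualg} saves $\lfloor n^{1/4}\rfloor$, whereas Theorem~\ref{thm:main} only excludes a saving of $n/2^{(\log n)^\gamma}$. Is a saving of $n^{1-\delta}$ $\NP$-hard for some $\delta>0$? By Lemma~\ref{lem:poset}, this would follow from the sliding scale conjecture (see~\cite{dhk}). We also do not know whether the factor $n-n^\epsilon$ is hard for irredundantly described $0/1$-polytopes that need not be TU. Finally, the circuits in our TU instances are cuts of a graph, while those in~\cite{bbfk} are cycles. Do circulation LPs with costs of both signs admit an $o(n)$-approximation of \ddSP?

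\end{document}
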